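\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\rem}[1]{\paragraph{Remark}{\it #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Sp}{\mathcal S_p}
\newcommand{\V}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Stein Variational Gradient Descent as Refinement of MAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one particle, Stein variational gradient descent (SVGD) computes the maximum a posteriori (MAP) point. Existing finite particle rates do not reflect this. They match the error of independent samples, which for a concentrated posterior is far larger than the error of MAP. We prove bounds that start from MAP and improve with the number $n$ of particles. In every dimension, SVGD with a fixed bandwidth, started near the mode, divides the squared Stein discrepancy of MAP by $n$, up to a factor independent of $n$ and of the data size $\beta$. As $\beta\to\infty$ with $n$ fixed, more particles also raise the order of accuracy. In one dimension, SVGD started from any distinct points finds the optimal equal-weight quadrature rule, and the error $\beta^{-1}$ of MAP improves to $\beta^{-c\log n}$. With a kernel of gradient fields, a fixed number of particles attains any prescribed order in any dimension.
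\end{abstract}

\section{Introduction}
Stein variational gradient descent (SVGD) \cite{svgd} approximates a distribution by $n$ interacting particles. A standard argument in its favor is that a single particle performs MAP optimization, so that a few particles should already be accurate. Liu \cite{flow} made this argument in the first theoretical analysis of SVGD, and left open the problem of finding finite sample bounds that capture it.

The issue is clearest for a posterior $p\propto e^{-\beta U}$, where $\beta$ plays the role of the number of observations. For a typical smooth test function, MAP has error of order $\beta^{-1}$, while $n$ exact independent samples have error of order $(\beta n)^{-1/2}$. Monte Carlo thus needs about $\beta$ samples to tie with one point. The finite particle theory of SVGD has progressed from a doubly logarithmic rate \cite{shi} to the Monte Carlo rate \cite{bbg,lgln}. But these bounds also have the Monte Carlo dependence on $\beta$. For $n\ll\beta$ they do not show that $n$ particles are as good as one.

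In this work, we give two answers to Liu's problem. The first is a non-asymptotic bound for the discrete time algorithm, valid for all $n$ and all dimensions, which corresponds to the error $\beta^{-1}n^{-1/2}$. The gains of optimization and of sampling multiply. The second describes the dynamics as $\beta\to\infty$ with $n$ fixed. When the velocity fields are gradients, as they always are in one dimension, SVGD matches moments one degree at a time, and each degree gains a factor $\beta^{-1/2}$. In one dimension the process stops only at the best rule that $n$ equally weighted points can form. For example, three particles give error $O(\beta^{-2})$ and seven give $O(\beta^{-3})$.

\section{Stein Variational Gradient Descent (SVGD)}
Let $p\propto e^{-V}$ be a density on $\R^d$ and $\Hh$ a reproducing kernel Hilbert space (RKHS) of vector fields. The Stein operator and the Stein discrepancy of a measure $\mu$ are
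\[
\Sp g=\nabla\cdot g-\nabla V\cdot g,\qquad
\D(\mu)=\sup\{\E_\mu[\Sp g]:\ \|g\|_\Hh\le1\}.
\]
Under all the assumptions below, integration by parts gives $\D(p)=0$. Let $\phi_\mu\in\Hh$ represent the functional $g\mapsto\E_\mu[\Sp g]$. Then
\begin{equation}\label{eq:ksd}
\D(\mu)^2=\|\phi_\mu\|_\Hh^2=\E_\mu[\Sp\phi_\mu].
\end{equation}
The standard choice is $\Hh=\Hh_0^d$, where $\Hh_0$ is the RKHS of a scalar kernel $k$. In this case
\[
\phi_\mu(x)=\E_{y\sim\mu}[-k(x,y)\nabla V(y)+\nabla_yk(x,y)].
\]

For $X=(x_1,\dots,x_n)$, write $\mu_X$ for the empirical measure, and abbreviate $\D(X)=\D(\mu_X)$ and $\phi_X=\phi_{\mu_X}$. SVGD with step size $\epsilon$ produces iterates $X_\ell$ by
\begin{equation}\label{eq:disc}
x_i\gets x_i+\epsilon\,\phi_X(x_i),\qquad i=1,\dots,n,
\end{equation}
and its continuous time version $X(t)$ solves
\begin{equation}\label{eq:cont}
\dot x_i=\phi_X(x_i).
\end{equation}
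We place the MAP point at the origin. The kernel is kept fixed: its bandwidth does not shrink with the particle cloud.

\section{From MAP to Sampling}
Section~\ref{sec:finite} gives the finite sample bound. Section~\ref{sec:large} identifies the large data limit of the dynamics, which we apply in one dimension in Section~\ref{sec:one} and in general dimension in Section~\ref{sec:high}. Section~\ref{sec:compare} discusses related work. The proofs are in the Appendix.

\subsection{Finite Sample Bound of SVGD}\label{sec:finite}
Let $k(x,y)=\Psi((x-y)/h)$, where $\Psi\in C^2$ is real and positive definite, $\Psi(0)=1$ and $\nabla^2\Psi(0)=-I$. This covers the Gaussian and inverse multiquadric kernels. The MAP point then has
\[
\D(\delta_0)^2=d/h^2,
\]
however concentrated $p$ is. Assume that $V\in C^2$, that $V(0)=0$, and that for some $0<\alpha\le L$ and $0<\rho\le h$,
\begin{equation}\label{eq:ass}
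\|\nabla^2V(x)\|\le L\ \text{ and }\ V(x)\ge\tfrac\alpha2|x|^2\ \text{ for all }x,
\qquad \nabla^2V(x)\succeq\alpha I\ \text{ for }|x|\le\rho .
\end{equation}
Thus $p$ need not be log-concave. Put $\kappa=L/\alpha$.

\begin{thm}\label{thm:finite}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\delta\in(0,1)$ and $0<\epsilon\le1/L$. Run \eqref{eq:disc} from independent $\mathcal N(x^\circ,I/L)$ particles, and set
\[
B=L|x^\circ|^2+d\log(2\kappa)+\frac{\log(2/\delta)}n,\qquad
T=\Big\lfloor\frac{c\,nh^2}{\epsilon\kappa^3d}\Big\rfloor .
\]
If $\alpha\rho^2\ge C\kappa^4B$, then $T\ge1$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1T\sum_{\ell<T}\D(X_\ell)^2\ \le\ C\kappa^3B\ \frac{\D(\delta_0)^2}{n}.
\end{equation}
\end{thm}

The hypothesis says that the posterior and the initial cloud are narrow compared with $\rho$. If $x^\circ$ is an approximate MAP point with $|x^\circ|^2\le d/L$, then for fixed $\kappa$ and $\delta$ the bound is $O(d^2/(nh^2))$. It does not change when $V$ is multiplied by a large constant. In contrast, $n$ exact independent samples have $\E\,\D^2=(\E_p|\nabla V|^2+d/h^2)/n$, which grows linearly with that constant. The gain carries over to expectations.

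\begin{cor}\label{cor:expect}
Let $k(x,y)=(1+|x-y|^2)^{-1/2}$ and $V=\beta U$, where $U$ is smooth, $U(0)=0$, $\nabla^2U$ is bounded, and $x\cdot\nabla U(x)\ge a|x|^2$ for some $a>0$. Fix $\delta$, an integer $K\ge1$ and a bounded smooth $f$. Run SVGD as in Theorem~\ref{thm:finite}, with $\alpha,L$ proportional to $\beta$ and $|x^\circ|^2\le d/L$. There are $C,\beta_0$ such that for all $\beta\ge\beta_0$ and all $n\ge1$, with probability at least $1-\delta$,
\[
\frac1T\sum_{\ell<T}\big|\E_{\mu_{X_\ell}}f-\E_pf\big|\le C\Big(\frac1{\beta\sqrt n}+\frac1{\beta^K}\Big).
\]
\end{cor}

\rem{The factor $d^2$ is needed. Take the Gaussian kernel and $n=\lfloor d/2\rfloor$ points with $\E_{\mu_X}|x|^2\le h^2$. Let $\Pi$ project onto the orthogonal complement of their span. The test field $\Pi x\,e^{-|x|^2/2h^2}$ gives $\D(X)^2\ge d/(2eh^2)$.}

\subsection{Large Data Asymptotic of SVGD}\label{sec:large}
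We now fix $n$ and let $\beta\to\infty$ in \eqref{eq:cont}. From here on, $V=\beta U$ with
\[
U\in C^\infty,\quad U(0)=0,\quad \nabla^2U(0)=I,\quad \nabla^2U\text{ bounded},\quad U(x)\ge a|x|^2\quad(a>0),
\]
and $k(x,y)=e^{-|x-y|^2/2}$. We consider two spaces whose elements are gradient fields:
\begin{enumerate}
\item[(a)] $d=1$ and $\Hh=\Hh_0$. This is standard SVGD. Any fixed bandwidth and any $U''(0)>0$ reduce to this case by rescaling.
\item[(b)] Any $d$, and $\Hh=\{\nabla f:f\in\Hh_0\}$ with $\|\nabla f\|_\Hh=\|f\|_{\Hh_0}$. This is SVGD with the matrix-valued kernel $\nabla_x\nabla_y^\top k$, in the sense of \cite{matrix}, run in coordinates that whiten the Hessian at the mode.
\end{enumerate}
Let $\Hh^{(j)}$ consist of the fields in $\Hh$ that are $O(|x|^j)$ at the origin. Let $e_j$ be a finite list of fields forming an orthonormal basis of $\Hh^{(j)}\ominus\Hh^{(j+1)}$, and let $p_j$ be the list of their Taylor terms of degree $j$. Since $\Hh_0$ contains every polynomial multiple of $e^{-|x|^2/2}$, the list $p_j$ is a basis of the homogeneous gradient fields of degree $j$. In case (a), $p_j(x)=x^j/\sqrt{j!}$.

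We use the rescaled positions $z=\sqrt\beta\,X$. Let $\V_q$ be the set of configurations whose empirical moments of order at most $q$ agree with those of $\mathcal N(0,I)$. Define the vectors
\[
\bar c_j(z)=\E_{y\sim\mu_z}[\nabla\cdot p_j(y)-y\cdot p_j(y)].
\]
For the field $\nabla f$, with $f$ homogeneous of degree $j+1$, the integrand is $\Delta f-(j+1)f$. Hence $z\in\V_q$ if and only if $\bar c_0,\dots,\bar c_{q-1}$ vanish.

Call $z$ \emph{$r$-regular} if no nonzero polynomial gradient field of degree less than $r$ vanishes at all the $z_i$. For such $z$ and $q\le r$, let $\pi_q$ be $p_q$ minus its $L^2(\mu_z)$ projection onto the span of $p_0,\dots,p_{q-1}$. The \emph{$q$-th moment flow} is
\begin{equation}\label{eq:mflow}
\frac{dz_i}{ds}=\bar c_q(z)\cdot\pi_q(z_i),
\end{equation}
where the dot sums over the list. By orthogonality, it preserves $\V_q$ and satisfies
\begin{equation}\label{eq:decay}
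\frac{d\bar c_q}{ds}=-(q+1)\,S_q\,\bar c_q,\qquad S_q=\text{the Gram matrix of $\pi_q$ in }L^2(\mu_z).
\end{equation}
In the limit, SVGD runs these flows one after another.

\begin{thm}\label{thm:cascade}
Fix $r\ge1$, and let $\sqrt\beta\,X(0)\to z^0$ along a sequence $\beta\to\infty$. Assume that for each $q<r$, the $q$-th moment flow from $z^q$ stays $r$-regular and converges to an $r$-regular $z^{q+1}\in\V_{q+1}$. Assume also that the $r$-th moment flow $\zeta(s)$ from $z^r$ exists and is $r$-regular for all $s\ge0$. Then at time $t=s\beta^{r-1}$, locally uniformly in $s>0$,
\[
\sqrt\beta\,X(t)\to\zeta(s),\qquad \beta^{(r-1)/2}\,\D(X(t))\to|\bar c_r(\zeta(s))| .
\]
Moreover, $X=X(t)$ satisfies
\begin{equation}\label{eq:order}
\E_{\mu_X}f-\E_pf=O(\beta^{-(r+1)/2})
\end{equation}
for every smooth $f$ whose derivatives of order $r+1$ are bounded.
\end{thm}

The moment flows do not depend on $U$. It remains to find out how many of them reach their goal.

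\subsection{Optimality in One Dimension}\label{sec:one}
Let $d=1$ and list the particles in increasing order. Write $M_j(z)=\frac1n\sum_iz_i^j$, and let $\gamma_j$ be the $j$-th moment of $\mathcal N(0,1)$. Let $r_n$ be the largest $r\le n$ for which $\V_r$ contains a configuration of $n$ distinct points, and put
\[
\Delta_n=\min_{z\in\V_{r_n}}|M_{r_n+1}(z)-\gamma_{r_n+1}| .
\]

\begin{lem}\label{lem:rn}
This minimum is attained at a unique $z^\star$. There is an absolute $c>0$ such that $r_n\ge c\log n$, and $\V_r$ is empty for $r>2\log_2n+3$.
\end{lem}

\begin{thm}\label{thm:one}
In case (a), assume $\inf U''>0$. Fix any $n\ge1$ and write $r=r_n$.

1. The best possible particles satisfy $\beta^{(r-1)/2}\inf_X\D(X)\to\Delta_n/\sqrt{r!}$.

2. Start SVGD from any $n$ distinct points, independent of $\beta$. Then $X=X(s\beta^{r-1})$ satisfies
\[
\lim_{s\to\infty}\limsup_{\beta\to\infty}\Big(\big|\sqrt\beta X-z^\star\big|+\Big|\beta^{(r-1)/2}\,\D(X)-\frac{\Delta_n}{\sqrt{r!}}\Big|\Big)=0,
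\]
and \eqref{eq:order} holds for each sufficiently large $s$.

3. Let $X=X^\beta$ be fixed points of SVGD such that $\phi_X'\le0$ wherever two particles coincide. Then $\sqrt\beta X\to z^\star$, $\beta^{(r-1)/2}\D(X)\to\Delta_n/\sqrt{r!}$, and \eqref{eq:order} holds. This applies to the limit of any convergent trajectory with distinct initial points.
\end{thm}

When $\Delta_n>0$, SVGD therefore attains the global minimum of the Stein discrepancy over all $n$-point sets, including the leading constant. When $\Delta_n=0$, both leading constants vanish, and we do not determine the ratio of the two errors.

For $n=1$ we have $r_1=\Delta_1=1$, and \eqref{eq:order} is the error of MAP. For $n=2$ we have $r_2=2$ and $\Delta_2=0$. For $3\le n\le6$, Lemma~\ref{lem:cert} with $\omega(y)=y(y^2-n/2)$ gives
\[
r_n=3,\qquad z^\star=(-\sqrt{n/2},0,\dots,0,\sqrt{n/2}),\qquad\Delta_n=3-n/2 .
\]
For $n\ge7$, distinct symmetric points can match the fourth moment, so $r_n\ge5$.

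\rem{The order in \eqref{eq:order} cannot be improved by choosing the points differently when $\Delta_n>0$. Indeed, if $n$ points integrate $x,\dots,x^q$ with error $o(\beta^{-q/2})$, where $q\ge2$, their rescaled positions accumulate in $\V_q$. By Lemma~\ref{lem:rn}, the logarithmic growth of the order is also optimal for all $n$.}

\subsection{Arbitrary Order in Higher Dimensions}\label{sec:high}
In general dimension we initialize from the Laplace approximation.

\begin{thm}\label{thm:high}
In case (b), let $x_i(0)=\xi_i/\sqrt\beta$, with $\xi_i$ independent and standard normal. For every $r\ge1$ and $\delta>0$ there is $n_0=n_0(d,r,\delta)$ such that the following holds for each $n\ge n_0$. With probability at least $1-\delta$, for every $U$ as above, $X=X(\beta^{r-1})$ satisfies $\D(X)=O(\beta^{-(r-1)/2})$ and \eqref{eq:order} as $\beta\to\infty$.
\end{thm}

The number of particles does not depend on $\beta$ or $U$. The dynamics uses only $\nabla U$, although a Laplace expansion of the same order involves higher derivatives.

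\subsection{Comparison with Monte Carlo and Quadrature}\label{sec:compare}
The closest predecessor of Theorem~\ref{thm:finite} is due to Banerjee, Balasubramanian and Ghosal \cite{bbg}. They follow the entropy of the joint law of the particles and obtain, for our kernels, the limiting bound $(\sup\Delta V+d/h^2)/n$ on the averaged $\D^2$. The discrete time analysis of \cite{lgln} contains the same term. These results apply to more general targets, but the term $\Delta V$ is of order $\beta$. It measures the volume lost as the center of mass contracts, which is exactly the MAP part of the dynamics.

We take from \cite{bbg} the idea of measuring volume in configuration space. We apply it only to the centered configuration, using an invariant cone as in the theory of slow manifolds \cite{fenichel}. The tail estimate in Corollary~\ref{cor:expect} follows an idea of Gorham and Mackey \cite{gm}.

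Liu and Wang \cite{moment} showed that fixed points of SVGD with finitely many features match Stein moments, under a rank condition on the fixed point. The dynamics for bilinear kernels is analyzed in \cite{gauss}, and integration at stationary points of the maximum mean discrepancy in \cite{mmd}. Theorem~\ref{thm:one} needs no rank or convergence assumption. The appearance of polynomials for wide kernels is familiar from interpolation \cite{flat}.

Rules like $z^\star$ are known as optimal Chebyshev-type quadratures \cite{gy}, and their limited degree for the Gaussian weight goes back to \cite{gautschi}. Lemmas~\ref{lem:cert} and~\ref{lem:flow} are versions of the description by Arnold and Kostov of extreme power sums \cite{arnold,kostov}. We prove the quadrature facts that we need for completeness. The contribution is that SVGD finds these rules.

\section{Conclusion and Open Questions}
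We have shown that on concentrated posteriors SVGD keeps the accuracy of MAP and improves on it as particles are added. Several questions remain. Theorem~\ref{thm:finite} concerns a warm start and an average over a prescribed horizon. The higher order results are in continuous time, need a time polynomial in $\beta$, and have constants that depend on $n$. We have not proved Theorem~\ref{thm:high} for scalar kernels in dimension $d\ge2$. Their leading terms include rotations, which the Gaussian Stein operator annihilates, and our separation of time scales then fails. Finally, our analysis does not cover the median heuristic, whose bandwidth shrinks with the posterior.

\appendix
\numberwithin{equation}{section}
\section{Finite Sample Bound}

\subsection{Proof of Theorem~\ref{thm:finite}}
All constants in this proof are absolute. Give $(\R^d)^n$ the norm $\|X\|^2=\frac1n\sum_i|x_i|^2$. Let $P$ be the projection that replaces every particle by the mean, and let $Q=I-P$. For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. By hypothesis, $Lh^2\ge\alpha\rho^2$ is at least a large multiple of $\kappa^4d$.

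By Bochner's theorem, $|\nabla\Psi|\le1$, $\|\nabla^2\Psi\|\le1$ and $0\le1-\Psi(x)\le|x|^2/2$. The $d$ components of $h\nabla_xk(x,\cdot)$ are orthonormal in $\Hh_0$. Writing $D=\D(X)$, we get
\begin{equation}\label{eq:basic}
|\phi_X|\le D,\qquad\|\nabla\phi_X\|_F\le D/h,\qquad D\le L\|X\|+\sqrt d/h .
\end{equation}
Write the update as $X\mapsto X+\epsilon F(X)$. Put $H_j=\nabla^2V(x_j)$, $H=\diag(H_j)$, $A=\diag(\nabla\phi_X(x_i))$ and $k_{ij}=k(x_i,x_j)$. With $\nabla_2$ acting on the second argument of $k$,
\begin{equation}\label{eq:jac}
\nabla F=A+\frac1n\Big[-k_{ij}H_j-\nabla V(x_j)\nabla_2k_{ij}^\top+\nabla_2^2k_{ij}\Big]_{ij}=:-PH+E .
\end{equation}
An operator with blocks $B_{ij}/n$ has norm at most $(n^{-2}\sum\|B_{ij}\|^2)^{1/2}$. Hence
\begin{equation}\label{eq:E}
\|E\|\le4L\|X\|/h+2\sqrt d/h^2 .
\end{equation}

\paragraph{Step 1: an invariant cone.}
Let $\mathcal B=\{\|X\|\le\rho/(200\kappa^2)\}$ and $K=4\kappa$. On $\mathcal B$ we have $\|E\|\le\eta:=L/(1+K)^2$. At most a fraction $1/(4\kappa)$ of the particles have $|x_j|>\rho$, so $\frac\alpha2I\preceq\frac1n\sum_jH_j\preceq LI$. Suppose $\|Pu\|\le K\|Qu\|$, and let $u'=(I+\epsilon\nabla F)u$. Then
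\begin{align*}
\|Pu'\|&\le\big[(1-\epsilon\alpha/2)K+\epsilon L+\epsilon\eta(1+K)\big]\|Qu\|
=K\big[1-\epsilon\eta(1+K)\big]\|Qu\|,\\
\|Qu'\|&\ge\big[1-\epsilon\eta(1+K)\big]\|Qu\|\ge\tfrac45\|Qu\| .
\end{align*}
So $u'$ lies in the same cone. The same holds for an average of $\nabla F$ along a segment in $\mathcal B$, and therefore for differences of trajectories.

Fix $PX_0$, let $Y_\ell=QX_\ell$, and let $\mathcal O_\ell$ be the set of $Y_0$ for which $X_0,\dots,X_{\ell-1}\in\mathcal B$. We have shown that $Y_0\mapsto Y_\ell$ is injective on $\mathcal O_\ell$. Also, the range of $\partial X_\ell/\partial Y_0$ is the range of $Z_\ell=Q+G_\ell$, where $G_\ell=PG_\ell Q$, $\|G_\ell\|\le K$ and $G_0=0$. With all coefficients evaluated at $X_j$, for $j<\ell$,
\[
(I+\epsilon\nabla F)Z_j=Z_{j+1}(I+\epsilon W_j),\qquad W_j=Q\,\nabla F\,Z_j=QEZ_j,\qquad\|\epsilon W_j\|\le\tfrac15 .
\]
Thus $J_\ell:=\det(\partial Y_\ell/\partial Y_0)=\prod_{j<\ell}\det(I+\epsilon W_j)$. Applying $P$ to the first identity gives
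\begin{equation}\label{eq:ric}
\epsilon PHZ_j=G_j-G_{j+1}+\epsilon(P-G_{j+1})EZ_j .
\end{equation}

\paragraph{Step 2: the centered Jacobian.}
Let $D_j=\D(X_j)$ and $\Xi_j=\kappa^2d\,(d+L\|X_j\|^2)/h^2$. We claim that on $\mathcal O_\ell$,
\begin{equation}\label{eq:logJ}
\log J_\ell\ge\sum_{j<\ell}\epsilon\Big(\tr A_j-\frac n4D_j^2-C\Xi_j\Big)-d .
\end{equation}
For $X\in\mathcal B$, put $a_i=k(x_i,\cdot)-k(0,\cdot)$ and $w_i=1-k(x_i,0)$. Then $\|a_i\|_{\Hh_0}\le|x_i|/h$ and
\[
k_{ij}=1-w_i-w_j+\langle a_i,a_j\rangle,\qquad
\nabla_2k_{ij}=\nabla_2k(0,x_j)+\langle a_i,\nabla_{x_j}k(x_j,\cdot)\rangle .
\]
Blocks in \eqref{eq:jac} that do not depend on $i$ are annihilated by $Q$. Hence $Q\nabla F=Q(A+\Omega PH+N)$, where $\Omega=\diag(w_iI_d)$ and
\[
N=\frac1n\Big[-\langle a_i,a_j\rangle H_j-\nabla V(x_j)\langle a_i,\nabla_{x_j}k(x_j,\cdot)\rangle^\top+\nabla_2^2k_{ij}\Big]_{ij}.
\]
Up to sign, the first term of $N$ is a Gram matrix of trace at most $d\|X\|^2/h^2$, multiplied by $H$. The second is the composition of
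\[
u\mapsto\frac1n\sum_j\nabla V(x_j)\,\big(u_j\cdot\nabla_{x_j}k(x_j,\cdot)\big)\in\Hh
\qquad\text{and}\qquad g\mapsto(g(x_i)-g(0))_i ,
\]
whose Hilbert--Schmidt norms are at most $\sqrt dL\|X\|/h$ and $\sqrt d\|X\|/h$. The third is a Gram matrix of trace $d/h^2$, because $\nabla_2^2k=-\nabla_1\nabla_2^\top k$. Together with the block bound on the operator norm, this gives
\[
\|N\|_*\le d(1+2L\|X\|^2)/h^2,\qquad\|N\|\le(1+2L\|X\|^2)/h^2\le3L .
\]
Since $x\mapsto1-k(x,0)$ is $1/h$-Lipschitz, we also have along the trajectory
\begin{equation}\label{eq:Om}
\|\Omega_jP\|\le\|X_j\|/h,\qquad\|\Omega_{j+1}-\Omega_j\|\le\epsilon D_j/h .
\end{equation}

Now $Z_jQ=Z_j$ and $Z_j=I+(G_j-P)$, so
\[
\tr W_j=\tr A_j+\tr\big(A_j(G_j-P)\big)+\tr(NZ_j)+\tr(\Omega_jPHZ_j).
\]
The second term involves an operator of rank at most $d$, so its modulus is at most $5\kappa dD_j/h$. The third is $O(\Xi_j)$. In the fourth we substitute \eqref{eq:ric}. By \eqref{eq:E}, \eqref{eq:Om} and the same rank bound, $\tr(\Omega_j(P-G_{j+1})EZ_j)=O(\Xi_j)$. Summation by parts handles what remains:
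\[
\Big|\sum_{j<\ell}\tr\big(\Omega_j(G_j-G_{j+1})\big)\Big|
\le dK\frac{\|X_{\ell-1}\|}h+\sum_{j<\ell}dK\frac{\epsilon D_j}h
\le d+\sum_{j<\ell}\frac{4\kappa d\,\epsilon D_j}h .
\]
Moreover, $9\kappa dD_j/h\le nD_j^2/8+C\Xi_j$.

For the second order terms, we have
\[
\|W_j\|_F\le\sqrt n\,D_j/h+5\kappa\big(\sqrt d\,\|A_j\|+\sqrt d\,L\|X_j\|/h+\|N\|_F\big).
\]
Using \eqref{eq:basic}, $\epsilon\le1/L$ and $\|N\|_F^2\le\|N\|\|N\|_*$, we obtain $\epsilon\|W_j\|_F^2\le nD_j^2/8+C\Xi_j$. Finally, the logarithmic series gives $\log\det(I+M)\ge\tr M-\|M\|_F^2$ for $\|M\|\le1/2$. This proves \eqref{eq:logJ}.

\paragraph{Step 3: energy.}
Let $v_\ell=\E_{\mu_{X_\ell}}V$ and $\Phi_\ell=v_\ell+\frac\epsilon4\sum_{j<\ell}D_j^2$. By Taylor's formula, \eqref{eq:ksd} and \eqref{eq:basic},
\begin{equation}\label{eq:step}
\Phi_{j+1}-\Phi_j\le\epsilon\Big(\frac{\tr A_j}n-\frac{D_j^2}4\Big)
\le\epsilon\Big(\frac{\sqrt dD_j}h-\frac{D_j^2}4\Big)\le\frac{\epsilon d}{h^2}.
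\end{equation}
The first inequality and \eqref{eq:logJ} give, on $\mathcal O_\ell$,
\begin{equation}\label{eq:energy}
\Phi_\ell\le v_0+\frac1n\Big(\log J_\ell+d+C\sum_{j<\ell}\epsilon\,\Xi_j\Big).
\end{equation}

\paragraph{Step 4: change of variables.}
The vector $Y_0$ is independent of $PX_0$. With respect to the usual Lebesgue measure on the range of $Q$, it has a positive density $f_0\le(L/2\pi)^{(n-1)d/2}$. Let
\[
f_1(Y)=(\alpha/4\pi)^{(n-1)d/2}e^{-n\alpha\|Y\|^2/4},
\]
which is also a probability density. By injectivity,
\[
\E\big[\mathbf 1_{\mathcal O_\ell}\,J_\ell\,f_1(Y_\ell)/f_0(Y_0)\big]\le\textstyle\int f_1=1 .
\]
Apply Markov's inequality at the checkpoints $\ell=\lfloor iT/n\rfloor$, $0\le i<n$, and use $\alpha\|Y_\ell\|^2/4\le v_\ell/2$. With probability at least $1-\delta/2$, every checkpoint with $Y_0\in\mathcal O_\ell$ satisfies
\[
\frac1n\log J_\ell\le\frac{v_\ell}2+\frac d2\log(2\kappa)+\frac{\log(2n/\delta)}n .
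\]
A chi-squared tail bound gives $v_0\le L\|X_0\|^2/2\le CB$ with probability at least $1-\delta/2$. On both events, \eqref{eq:energy} yields at these checkpoints
\begin{equation}\label{eq:check}
\Phi_\ell\le C_1B+\frac{C_1}n\sum_{j<\ell}\epsilon\,\Xi_j .
\end{equation}

We show by induction that $\Phi_\ell\le C_2B$ for $\ell\le T$, where $C_2=C_1+2$. If this holds for all $j<\ell$, then $\|X_j\|^2\le2C_2B/\alpha$. By hypothesis, $X_j\in\mathcal B$ and $\Xi_j\le CC_2\kappa^3dB/h^2$. So \eqref{eq:check} holds at the last checkpoint not exceeding $\ell$, and its last term is at most $B$ if $c$ is small. By \eqref{eq:step}, the increase of $\Phi$ since that checkpoint is at most $(T/n+1)\epsilon d/h^2\le B$. This closes the induction.

Thus $\epsilon\sum_{\ell<T}D_\ell^2\le4C_2B$. Choosing the constant in the hypothesis large in terms of $c$ ensures $T\ge1$, and \eqref{eq:main} follows. \qed

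\subsection{Proof of Corollary~\ref{cor:expect}}
The assumptions give $\nabla^2U(0)\succeq aI$ and \eqref{eq:ass}, with $\kappa$ and $\rho$ independent of $\beta$. So it suffices to prove, for every empirical measure $\mu$,
\begin{equation}\label{eq:transfer}
|\E_\mu f-\E_pf|\le C\big(\D(\mu)/\beta+\beta^{-K}\big).
\end{equation}
We have $k(x,y)=\int_0^\infty e^{-u|x-y|^2}\nu(du)$, with $\nu(du)=(\pi u)^{-1/2}e^{-u}du$. Let $\|\cdot\|_u$ be the RKHS norm of $e^{-u|x-y|^2}$. Cauchy--Schwarz gives $\|\int g_u\,d\nu\|_{\Hh_0}^2\le\int\|g_u\|_u^2\,d\nu$, and $\|x^me^{-u|x|^2}\|_u^2=m!/(2u)^{|m|}$ for a multi-index $m$. Taking $g_u=u^{j-1/2}x^me^{-u|x|^2}$ shows that
\[
x^m(1+|x|^2)^{-j}\in\Hh_0\qquad\text{whenever }|m|\le2j-1 .
\]

Let $\chi=|x|^2/(1+|x|^2)$. The field $g=x\chi^j/(1+|x|^2)$ lies in $\Hh$ and satisfies $\nabla U\cdot g\ge a\chi^{j+1}$ and $\nabla\cdot g\le C\chi^j$. Hence $a\beta\,\E_\mu\chi^{j+1}\le C\E_\mu\chi^j+C\D(\mu)$. By induction, $\E_\mu\chi^K$ is bounded by the right side of \eqref{eq:transfer}.

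Put $f_0=f$. Since $\nabla U$ is a local diffeomorphism at $0$, the equation $f_j-f_j(0)=\nabla U\cdot g$ has a smooth solution near $0$. Choose $g_j\in\Hh$ with the same Taylor polynomial of degree $2K-2$, in the form of a polynomial of that degree divided by $(1+|x|^2)^K$. Set $f_{j+1}=\nabla\cdot g_j$. Then $|f_j-f_j(0)-\nabla U\cdot g_j|\le C\chi^K$ on $\R^d$, so
\[
\E_\mu f_j=f_j(0)+\beta^{-1}\E_\mu f_{j+1}+O\big(\D(\mu)/\beta+\beta^{-K}\big).
\]
Iterating gives $\E_\mu f=\sum_{j<K}\beta^{-j}f_j(0)+O(\D(\mu)/\beta+\beta^{-K})$. The same argument applies to $p$, with $\D(p)=0$. Subtracting proves \eqref{eq:transfer}. \qed

\section{Large Data Asymptotic}
Throughout, $\sigma=\beta^{-1/2}$. Constants may depend on $n$, $d$, $r$ and $U$ unless stated otherwise, but never on $\sigma$.

\subsection{Proof of Theorem~\ref{thm:cascade}}
\paragraph{Rescaling.}
Use the variables $z=X/\sigma$ and $\tau=\beta t$. Put $U_\sigma(y)=\beta U(\sigma y)$ and $\tilde e_j(y)=\sigma^{-j}e_j(\sigma y)$. These converge to $|y|^2/2$ and $p_j$, locally uniformly with all derivatives. Define
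\[
c_j(z)=\E_{\mu_z}[\nabla\cdot\tilde e_j-\nabla U_\sigma\cdot\tilde e_j],\qquad b_j=\sigma^{2j}c_j .
\]
Then $c_j\to\bar c_j$ locally uniformly, and $\E_{\mu_X}[\Sp e_j]=\sigma^{j-1}c_j$. For $g$ in the unit ball of $\Hh^{(q+1)}$, the field $\sigma^{-q-1}g(\sigma y)$ and its derivatives are locally bounded, uniformly in $g$ and $\sigma$. Expanding $\phi_X$ orthogonally therefore gives, for every $q$ and bounded $z$,
\begin{equation}\label{eq:expand}
\frac{dz_i}{d\tau}=\sum_{j\le q}b_j\cdot\tilde e_j(z_i)+\sigma^{2q+2}\psi(z_i;z),\qquad
\sigma^2\D(X)^2=\sum_{j\le q}\sigma^{2j}|c_j|^2+O(\sigma^{2q+2}),
\end{equation}
where $\psi$ is locally bounded in $C^1$ in both arguments, uniformly in $\sigma$.

\paragraph{One stage.}
Fix $q\le r$, and let $\zeta_q$ be the $q$-th moment flow from $z^q$. Suppose that at some time, which we relabel $\tau=0$,
\begin{equation}\label{eq:hyp}
z\to z^q\qquad\text{and}\qquad b_j=o(\sigma^{2q-2})\ \text{ for }j<q .
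\end{equation}
We claim that at $\tau=s\sigma^{-2q}$, locally uniformly in $s>0$,
\begin{equation}\label{eq:concl}
z\to\zeta_q(s)\qquad\text{and}\qquad|b_j|\le C\sigma^{2q}\big(|\bar c_q(\zeta_q(s))|+o(1)\big)\ \text{ for }j\le q .
\end{equation}
Here $C$ depends only on a compact set of $r$-regular configurations that contains a neighborhood of $\zeta_q([0,s])$. We argue up to the exit time from this set. For $q=0$ the claim follows from \eqref{eq:expand} and Gronwall's inequality, so let $q\ge1$.

Put $g_i=-\nabla(\nabla\cdot\tilde e_i-\nabla U_\sigma\cdot\tilde e_i)$. Its limit is $(i+1)p_i$ plus gradient fields of lower degree. Let $\Gamma$ be the block matrix of $L^2(\mu_z)$ inner products $\Gamma_{ij}=\langle g_i,\tilde e_j\rangle$, $i,j<q$. Its limit is the Gram matrix of $p_0,\dots,p_{q-1}$, multiplied on the left by a block lower triangular matrix with diagonal blocks $(i+1)I$.

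For small $\sigma$, block elimination thus gives $\Gamma=\Gamma_-\Gamma_+$. Here $\Gamma_+$ is block upper triangular with identity diagonal, and $\Gamma_-$ is block lower triangular with diagonal blocks converging to $(i+1)S_i\succ0$. Both factors and their inverses are bounded in $C^1$ as functions of $z$. Set
\[
b=(b_j)_{j<q},\qquad
\theta=\Gamma^{-1}\big(\langle g_i,\ b_q\cdot\tilde e_q+\sigma^{2q+2}\psi\rangle\big)_{i<q},\qquad
u=\Gamma_+(b+\theta).
\]
Then $|\theta|\le C\sigma^{2q}(|c_q|+\sigma^2)$ and $\nabla_z\theta=O(\sigma^{2q})$. The limits of the $g_i$, $i<q$, span the gradient fields of degree less than $q$. Hence \eqref{eq:expand} becomes
\begin{equation}\label{eq:vel}
\frac{dz_i}{d\tau}=\sigma^{2q}\big(\bar c_q\cdot\pi_q(z_i)+o(1)\big)+O(|u|).
\end{equation}
By the chain rule, $db_i/d\tau=-\sigma^{2i}(\Gamma_-u)_i$ for $i<q$. Since $\Gamma_+$ is upper triangular with identity diagonal,
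\[
\frac{du_i}{d\tau}=-\sigma^{2i}\big((\Gamma_-u)_i+O(\sigma^2|u|)\big)+O\big((|u|+\sigma^{2q})^2\big).
\]

Let $m=\max_i\eta^i|u_i|$, with $\eta>0$ small and fixed. At a maximizing index $i$ we have $|u_j|\le\eta|u_i|$ for $j<i$, so the diagonal block of $\Gamma_-$ dominates. For small $\sigma$ and almost every $\tau$,
\[
\frac{dm}{d\tau}\le-2c\,\sigma^{2q-2}m+C(m+\sigma^{2q})^2 .
\]
By \eqref{eq:hyp}, $m(0)=o(\sigma^{2q-2})$. It follows that
\[
m(\tau)\le m(0)e^{-c\sigma^{2q-2}\tau}+C\sigma^{2q+2}.
\]
In particular, $\int_0^{s\sigma^{-2q}}|u|\,d\tau=o(1)$. Gronwall's inequality in \eqref{eq:vel} now shows that $z$ follows $\zeta_q$ and does not exit the compact set. For $s>0$ we also get $u=o(\sigma^{2q})$, and $b=\Gamma_+^{-1}u-\theta$ gives \eqref{eq:concl}.

\paragraph{Chaining the stages.}
Condition \eqref{eq:hyp} holds initially for $q=0$. If $q<r$, then $\zeta_q(s)\to z^{q+1}$, $\bar c_q(\zeta_q(s))\to0$, and $C$ in \eqref{eq:concl} is independent of $s$. Taking $s=s_\sigma\to\infty$ slowly enough, with $s_\sigma\le1/\sigma$, yields \eqref{eq:hyp} for $q+1$. The stages $q<r$ take total time $o(\sigma^{-2r})$, so \eqref{eq:concl} holds for $q=r$ with the original time origin. There $\sigma^{2j}|c_j|^2=O(\sigma^{4r-2j})=o(\sigma^{2r})$ for $j<r$, and \eqref{eq:expand} gives the limit of $\D$.

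\paragraph{Test functions.}
We show that \eqref{eq:order} holds whenever $X=O(\sigma)$ and $\D(X)=O(\sigma^{r-1})$. Send a constant $a_0$ and a field $g$ in the span of $e_0,\dots,e_{r-1}$ to the Taylor polynomial of degree $r$ of
\[
a_0-\beta^{-1}\Sp g=a_0+\nabla U\cdot g-\beta^{-1}\nabla\cdot g .
\]
At $\beta=\infty$ this linear map is block triangular, and its diagonal blocks are invertible by Euler's identity. So it has a bounded inverse for large $\beta$. Hence $f=a_0-\beta^{-1}\Sp g+O(|x|^{r+1})$ on $\R^d$, with $\|g\|_\Hh=O(1)$. Both $\mu_X$ and $p$ give $|x|^{r+1}$ expectation $O(\sigma^{r+1})$, and $\D(X)/\beta=O(\sigma^{r+1})$. \qed

\subsection{Proof of Lemma~\ref{lem:rn}}
We first show that the moment flows in one dimension cannot stop at a spurious extremum.

\begin{lem}\label{lem:cert}
Let $\omega$ be a real polynomial of degree $q$ whose leading coefficient has sign $\varsigma$. Suppose that $\omega(z_i)=0$ for all $i$, and that $\omega'(z_i)\le0$ whenever $z_i$ is repeated. If $y\ne z$ is an ordered configuration with $M_j(y)=M_j(z)$ for $j\le q$, then $\varsigma M_{q+1}(y)<\varsigma M_{q+1}(z)$.
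\end{lem}
\begin{proof}
The integer-valued function $F(x)=\#\{z_i\le x\}-\#\{y_i\le x\}$ is nonzero and satisfies
\[
\int F(x)x^j\,dx=\frac n{j+1}\big(M_{j+1}(y)-M_{j+1}(z)\big).
\]
It is orthogonal to polynomials of degree less than $q$, so it changes sign at least $q$ times. If it does so exactly $q$ times, integrating against the monic polynomial vanishing at these points shows that $\int Fx^q$ is nonzero and has the rightmost sign of $F$. So if the conclusion fails, there are $t_0>\dots>t_q$, none of them a particle, with $\varsigma(-1)^jF(t_j)\ge1$.

Number the real zeros of $\omega$ from the right, with multiplicity, starting from $1$. A zero at which $\omega'\le0$ has an index $i$ with $\varsigma(-1)^i=1$. For a simple zero this follows from the alternation of signs, and a multiple zero has indices of both parities.

We claim that if $F(t_j)<0$, then $\omega$ has at least $j+1$ zeros to the right of $t_j$. For $j=0$, some $z_i$ exceeds $t_0$. For $j\ge1$, $F$ rises by at least $2$ on $(t_j,t_{j-1})$, so this interval contains two of the $z_i$. Whether they coincide or not, it contains a zero with $\omega'\le0$. The index $i$ above is at least $j$, by the claim for $j-2$ if $j\ge2$. Since $\varsigma(-1)^j=-1$, we get $i\ge j+1$, proving the claim.

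If $F(t_q)<0$, this gives $q+1$ zeros. If $F(t_q)>0$, there are at least $q$ zeros to the right of $t_q$, and some $z_i$ lies to its left. Both cases contradict $\deg\omega=q$.
\end{proof}

\begin{lem}\label{lem:flow}
Let $q<n$, and let $\omega_z$ be the monic orthogonal polynomial of degree $q$ for $\mu_z$. Start $\dot z_i=\omega_z(z_i)$ from distinct points in $\V_q$. The solution exists for all $s\in\R$ and consists of distinct points in $\V_q$. Along it, $M_{q+1}$ has positive derivative and runs from its infimum on $\V_q$ to its supremum. If $q\ge2$, the maximizer and minimizer are unique, and they are the limits as $s\to\pm\infty$.
\end{lem}
\begin{proof}
For $q=0$ and $q=1$ the flow is a translation and a dilation. Let $q\ge2$. By orthogonality, $M_1,\dots,M_q$ are constant and $\dot M_{q+1}=(q+1)\E_{\mu_z}\omega_z^2>0$. The particles, and hence the zeros of $\omega_z$, lie in $[-\sqrt n,\sqrt n]$. So $\omega_z$ has bounded coefficients, the logarithms of the gaps have bounded derivatives, and the flow is complete.

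The quantity $\E_{\mu_z}\omega_z^2$ is the minimum of $\E_{\mu_z}\omega^2$ over monic $\omega$ of degree $q$ with all zeros in that interval. It is thus Lipschitz in $z$. Being integrable in $s$, it tends to zero. So every limit point has at most $q$ distinct values. For each pattern of multiplicities, such points of $\V_q$ are isolated, because the moment equations have a Vandermonde Jacobian of full column rank. The limit set is connected and countable, hence a single point $z^+$.

Let $\omega$ be a limit point of $S^{-1}\int_0^S\omega_{z(s)}\,ds$ as $S\to\infty$. It is monic of degree $q$. Since $z_i(s)$ is bounded, $\omega(z_i^+)=0$. The function $\log(z_{i+1}-z_i)$ is bounded above, and its derivative is a difference quotient of $\omega_z$. Hence $\omega'(z_i^+)\le0$ if $z_i^+=z_{i+1}^+$. By Lemma~\ref{lem:cert}, $z^+$ is the unique maximizer. For $s\to-\infty$, use $-\omega_z$.
\end{proof}

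The $q$-th moment flow moves along these orbits with speed $(\gamma_{q+1}-M_{q+1})/q!$. This has two consequences.
\begin{enumerate}
\item[(F1)] Let $q<r_n$. Then $\V_{q+1}$ contains distinct points, so $\gamma_{q+1}$ lies strictly between the infimum and supremum of $M_{q+1}$ on $\V_q$. From any distinct points in $\V_q$, the $q$-th flow converges to distinct points in $\V_{q+1}$. The limit depends continuously on the start, by the implicit function theorem.
\item[(F2)] Let $q=r_n<n$, so that $q\ge2$. By maximality of $r_n$, the number $\gamma_{q+1}$ is not strictly between these bounds. So $z^\star$ is the unique extremizer on the side of $\gamma_{q+1}$, and the $q$-th flow from distinct points converges to it. By Dini's theorem applied to $|M_{q+1}-\gamma_{q+1}|$, the convergence is uniform on compact sets of starting points. If $r_n=n$, then $\V_n=\{z^\star\}$ by Newton's identities.
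\end{enumerate}

It remains to estimate $r_n$. If $z\in\V_{2q}$, then $\max_iz_i^2\ge\gamma_{2q}/\gamma_{2q-2}=2q-1$. Hence $(2q-1)^q/n\le\gamma_{2q}\le q^q$, which gives $n\ge2^{q-1}$. This proves the emptiness claim.

For the lower bound, constants are absolute. The Gauss--Hermite rule with $r+1$ nodes is exact to degree $2r+1$ and is supported in $[-2\sqrt r,2\sqrt r]$. Round its weights to multiples of $1/n$ and slightly separate coincident points, obtaining $n$ distinct points $z$. The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and Cram\'er's bound $|h_j(y)|\le2e^{y^2/4}$. So $h_j,h_j',h_j''$ are bounded by $e^{Cr}$ for $j\le r$ and $|y|\le2\sqrt r+1$.

The vector $w=(\E_{\mu_z}h_j)_{1\le j\le r}$ therefore has norm at most $e^{Cr}/n$. The matrix $G=(\E_{\mu_z}h_i'h_j')$ is within $e^{Cr}/n$ of $\diag(1,\dots,r)$. Run $\dot z_i=-\sum_jw_jh_j'(z_i)$, so that $\dot w=-Gw$. As long as $G\succeq I/2$ and the particles stay in the interval, $w$ decays exponentially and each particle moves by at most $e^{Cr}/n$. These conditions persist if $n\ge e^{C'r}$. The limit lies in $\V_r$. Its points are distinct, because the Lipschitz constant of the velocity is integrable in time. Hence $r_n\ge\max(1,\lfloor\log n/C'\rfloor)$. \qed

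\subsection{Proof of Theorem~\ref{thm:one}}
Write $D=\D(X)$, $R=\max_i|x_i|$ and $w=x_n-x_1$. For $\beta\ge1$ we have
\begin{equation}\label{eq:lower}
D\ge c\beta R\min(1,R)-1,\qquad D\ge1-C\beta w^2 .
\end{equation}
For the first bound, test with $g=k(\cdot,y)-k(\cdot,-y)$, where $y=\max(1,R)$. It satisfies $xg(x)\ge0$, $|g'|\le\|g\|_\Hh\le\sqrt2$ and $|g(\pm R)|\ge c\min(1,R)$. For the second, test with the unit vector $g(x)=(x-y)k(x,y)$, choosing $y\in[x_1,x_n]$ so that $\E_{\mu_X}g=0$. Then
\[
\E_{\mu_X}[\Sp g]=\E_{\mu_X}[g'-(V'-V'(y))g]\ge1-C\beta w^2 .
\]

\paragraph{Part 2.}
For $n=1$ we have $X(t)=O(e^{-c\beta t})$ and $D^2=1+V'(X)^2$, and the claim follows. Let $n\ge2$, so that $r\ge2$. Put $v=\E_{\mu_X}V$, which is comparable to $\beta R^2$. The reproducing property gives $|\phi_X'|\le D$ and $|\phi_X''|\le\sqrt3D$. Thus $\dot v=\E_{\mu_X}\phi_X'-D^2\le1/4$, and the solution is global. The particles follow a common Lipschitz field, so they remain distinct.

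We show that they contract to scale $\sigma$ without degenerating. Let
\[
\mathcal G=\{R\le K\sigma,\ w\ge\sigma/K\},
\]
with $K$ a large constant. For large $\beta$, outside $\mathcal G$, \eqref{eq:lower} gives $D\ge1/2$ and $D\ge c\beta R\min(1,R)$. In particular $w/D\le C\sigma$. Therefore $\Theta=v+\log(\sigma/w)$ satisfies there
\[
\dot\Theta=-D^2+\E_{\mu_X}\phi_X'-\frac{\phi_X(x_n)-\phi_X(x_1)}w\le-D^2+\sqrt3\,wD\le-\frac{D^2}2 .
\]
Since $w\le C\sigma\sqrt v$, we have $\Theta\ge v/2-C$. Initially $\Theta\le C\beta$, where constants now also depend on the initial points. So the trajectory enters $\mathcal G$ at a time $t_0\le C\beta$. Until then $R\le C$, and hence $D\ge c(1+v)$.

Before $t_0$ we have $w/D\le C\sigma(1+\Theta_+)^{-1/2}$. This follows from $w\le C\sigma\sqrt v$ if $v\ge\Theta/2$, and from $w=\sigma e^{v-\Theta}$ otherwise. Consequently, for each $i$,
\[
\int_0^{t_0}\Big|\frac d{dt}\log\frac{x_{i+1}-x_i}w\Big|\,dt
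\le\sqrt3\int_0^{t_0}wD\,dt
\le C\sigma\int_{-C}^{C\beta}\frac{d\Theta}{\sqrt{1+\Theta_+}}\le C .
\]
Thus $X(t_0)/\sigma$ lies in a fixed compact set of configurations of distinct points.

Every sequence $\beta\to\infty$ has a subsequence along which $X(t_0)/\sigma$ converges. Distinct points are $r$-regular, since $r\le n$. By (F1) and Lemma~\ref{lem:flow}, Theorem~\ref{thm:cascade} applies from time $t_0$, and $z^r$ lies in a fixed compact set of distinct points of $\V_r$. The delay $t_0$ changes $s$ by at most $C$, because $r\ge2$. Since $|\bar c_r|=|M_{r+1}-\gamma_{r+1}|/\sqrt{r!}$ on $\V_r$, the uniform convergence in (F2) proves Part 2.

\paragraph{Part 1.}
The upper bound follows from Part 2. Conversely, suppose $\D(X)=O(\sigma^{r-1})$. By \eqref{eq:lower}, $z=X/\sigma$ is bounded. By \eqref{eq:expand}, $c_j\to0$ for $j<r$. So all limit points of $z$ lie in $\V_r$, and
\[
\liminf\sigma^{1-r}\D(X)\ge\liminf|c_r|\ge\Delta_n/\sqrt{r!}.
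\]

\paragraph{Part 3.}
At a fixed point, \eqref{eq:ksd} gives $D^2=\E_{\mu_X}\phi_X'\le D$. By \eqref{eq:lower}, $z$ is bounded. Let $m=\max(\sigma^{2r},|b_0|,\dots,|b_r|)$. Along a subsequence, $z\to z^\infty$, and the velocity field in \eqref{eq:expand}, divided by $m$, converges locally in $C^1$ to a polynomial $\omega$ of degree at most $r$. It vanishes at every $z_i^\infty$. At a repeated value we have $\omega'\le0$, by hypothesis if the particles coincide along the sequence, and by Rolle's theorem otherwise.

Suppose $\omega\ne0$ has degree $q$ and leading sign $\varsigma$. Then $m=O(|b_q|)=O(\sigma^{2q})$, so $c_j\to0$ for $j<q$ and $z^\infty\in\V_q$. Also $\varsigma c_q>0$ eventually. With Lemma~\ref{lem:cert}, this gives
\[
\varsigma\gamma_{q+1}\ge\varsigma M_{q+1}(z^\infty)=\max_{\V_q}\varsigma M_{q+1}.
\]
By (F1) we must have $q=r$, and then $z^\infty=z^\star$. If instead $\omega=0$, then $b_j=o(\sigma^{2r})$ for all $j\le r$. So $z^\infty\in\V_{r+1}$, and again $z^\infty=z^\star$.

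In both cases $m=O(\sigma^{2r})$, and \eqref{eq:expand} gives the limit of $\D$. The last paragraph of the proof of Theorem~\ref{thm:cascade} gives \eqref{eq:order}. Finally, two distinct particles cannot converge to a common point at which the limiting field has positive derivative, since their gap would eventually grow. \qed

\subsection{Proof of Theorem~\ref{thm:high}}
Here constants depend only on $d$ and $r$. With probability tending to $1$ as $n\to\infty$, we have $\max_i|\xi_i|\le\log n$, and all empirical moments of $\xi$ of order at most $2r$ are within $n^{-1/3}$ of their Gaussian values. Fix such a $\xi$, with $n$ large, and let
\[
\mathcal U=\{z:\ \max_i|z_i-\xi_i|\le n^{-1/4}\}.
\]
On $\mathcal U$, the Gram matrix of $p_0,\dots,p_r$ is close to its positive definite Gaussian value. So every $z\in\mathcal U$ is $r$-regular, with $S_q\succeq cI$ and $|\pi_q(z_i)|\le C(\log n)^r$ for $q\le r$.

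Let $z^0=\xi$ and $d_q=\max_i|z_i^q-\xi_i|$. Then $|\bar c_q(z^q)|\le C(n^{-1/3}+(\log n)^rd_q)$. By \eqref{eq:decay}, $\bar c_q$ decays exponentially while the $q$-th flow is in $\mathcal U$. During that time, each particle travels a distance at most
\[
C(\log n)^r\big(n^{-1/3}+(\log n)^rd_q\big).
\]
By induction on $q\le r$, the total distance is $n^{-1/3}(\log n)^{O(1)}$, which is less than $n^{-1/4}$ for large $n$. Hence no flow leaves $\mathcal U$, and the $q$-th flow converges to a point of $\V_{q+1}$. These statements do not involve $U$. Theorem~\ref{thm:cascade} with $s=1$ completes the proof. \qed

\end{document}
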